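# The worst-case grouping effect of the Elastic Corr-Net

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Elastic Corr-Net (Cnet), which adds a correlation based quadratic penalty to the Lasso. When all $p$ predictors have the same correlation $\rho$, El Anbari and Mkhadri showed that two coefficients of the same sign differ by at most a multiple of $(1-\rho)^{3/2}/(p\lambda_2)$. We ask how tightly Cnet holds together a group of $m$ predictors with correlations at least $\rho$ when the rest of the design is arbitrary. We determine the worst case up to absolute constants, for every $m$, every $\rho\in[0,1)$ and all tuning parameters. There are four regimes. As $\rho\to1$, the equal correlation bound, with $m$ in place of $p$, holds on all designs exactly when $\lambda_2=O((1-\rho)^2)$. Above this threshold the rate is $(1-\rho)/(m\lambda_2^{3/4})$, and then $(1-\rho)/(m\lambda_2)$ once $\lambda_2\ge1$. For fixed $p$ the power $3/2$ holds on every design, but the best constant is of order $p^2$ instead of $1/p$. The upper bounds extend to the adaptive Cnet.

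## 1 Introduction

Let the data follow the linear model
$$\mathbf y=\mathbf X\boldsymbol\beta^*+\boldsymbol\xi ,$$
where $\mathbf y\in\mathbb R^n$ is the response, $\mathbf X=(\mathbf x_1,\dots,\mathbf x_p)$ is the design, $p\ge2$, and $\boldsymbol\xi$ is the noise. The data are centered and the predictors have unit Euclidean norm, so $\rho_{ij}=\mathbf x_i^t\mathbf x_j$ is a sample correlation. Our results hold for every $\mathbf y$ and need no assumption on $\boldsymbol\beta^*$ or $\boldsymbol\xi$.

Among strongly correlated predictors, the Lasso tends to keep only one. The Elastic Net (Enet) of Zou and Hastie (2005) corrects this with a ridge term. It gives similar coefficients to similar predictors, a property called the grouping effect. Later methods replace the ridge term by a quadratic form that reflects the structure of the predictors (Daye and Jeng 2009, Slawski et al. 2010, Hebiri and van de Geer 2011, Huang et al. 2011).

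One of them is Cnet (El Anbari and Mkhadri 2008). It uses the penalty of Tutz and Ulbricht (2009), whose weights blow up as a correlation approaches $\pm1$. In their paper on the adaptive Gril estimator, El Anbari and Mkhadri (2013) proved a grouping inequality for Cnet and its adaptive version (AdaCnet), assuming that all correlations are equal. Unlike the Enet bound, theirs improves as $1/p$ when predictors are added.

Under equal correlations the whole design is a single group, so one cannot tell what this factor counts. Real groups are uneven and are surrounded by other predictors, each of which pulls differently on different members. This raises a question that, to our knowledge, has not been considered: *does Cnet bind a larger group more tightly, and how far apart can the surrounding predictors pull its coefficients?*

We answer it with matching upper and lower bounds. Unless $\lambda_2$ is very small, the worst spread of the coefficients is inversely proportional to the size of the group. The surrounding predictors cannot remove this gain. They can lower the power of $1-\rho$ from $3/2$ to $1$, but no further.

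Section 2 recalls the estimators and the known inequalities. Section 3 states our results, and Section 4 describes the designs that attain the bounds. Section 5 is a short discussion. The proofs are collected in Section 6.

## 2 The Cnet estimator and its known properties

### 2.1 The correlation based penalty

Assume $|\rho_{ij}|<1$ for $i\ne j$, and let
$$P_c(\boldsymbol\beta)=\sum_{i<j}\left\{\frac{(\beta_i-\beta_j)^2}{1-\rho_{ij}}+\frac{(\beta_i+\beta_j)^2}{1+\rho_{ij}}\right\}=\boldsymbol\beta^t\mathbf Q\boldsymbol\beta .$$
For $\lambda_1\ge0$, $\lambda_2>0$ and finite weights $\omega_j\ge0$, define
$$\hat{\boldsymbol\beta}=\arg\min_{\boldsymbol\beta}\ \|\mathbf y-\mathbf X\boldsymbol\beta\|^2+\lambda_1\sum_j\omega_j|\beta_j|+\lambda_2P_c(\boldsymbol\beta). \tag{1}$$
The matrix $\mathbf Q$ is positive definite, so the minimizer is unique. Cnet is the case $\omega_j=1$, and AdaCnet takes its weights from an initial estimator. We study the minimizer itself, before any rescaling.

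### 2.2 Known grouping inequalities

For Enet, Zou and Hastie (2005) proved that $|\hat\beta_i-\hat\beta_j|\le\sqrt{2(1-\rho_{ij})}\,\|\mathbf y\|/\lambda_2$ when $\hat\beta_i\hat\beta_j>0$. For Cnet with all correlations equal to $\rho$, and under the same sign condition, Lemma 3.1 of El Anbari and Mkhadri (2013) gives
$$\frac{|\hat\beta_i-\hat\beta_j|}{\|\mathbf y\|}\le\frac{1-\rho^2}{2(p+\rho-1)\lambda_2}\sqrt{2(1-\rho)} . \tag{2}$$
Both proofs subtract two optimality conditions. For Cnet, the remaining coefficients cancel only because the correlations are equal.

For other quadratic penalties, Slawski et al. (2010) treat $p=2$, and Huang et al. (2011) bound the distance from a coefficient to a weighted center of its neighbours. Calder et al. (2022) prove regularity estimates for graph Laplacians built on random samples from a manifold. These results do not cover Cnet on a general design.

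## 3 The grouping effect on an arbitrary design

### 3.1 The spread of a group

Let $m\ge2$ and $0\le\rho<1$. An $(m,\rho)$-*group* is a set $G$ of $m$ indices with $\rho_{ij}\ge\rho$ for all $i,j\in G$. Its *spread* is
$$\Delta_G=\max_{i,j\in G}|\hat\beta_i-\hat\beta_j| .$$
Changing the sign of $\mathbf x_j$ changes only the sign of $\hat\beta_j$, so groups with negatively correlated members are also covered.

Put $\epsilon=1-\rho$, $\tau=\min(1,\lambda_2^{1/4})$ and
$$\Psi=\min\left\{\sqrt{\frac{\epsilon}{m\lambda_2}},\ \frac{\epsilon}{m\lambda_2}\max(\sqrt\epsilon,\tau)\right\}.$$

**Theorem 3.1.** *For all $m\ge2$, $\rho\in[0,1)$, $\lambda_1\ge0$ and $\lambda_2>0$, the Cnet estimator satisfies*
$$\frac{\Psi}{150}\ \le\ \sup\frac{\Delta_G}{\|\mathbf y\|}\ \le\ 60\,\Psi .$$
*The supremum is over all $n$ and $p$, all designs, all $\mathbf y\neq\mathbf0$ and all $(m,\rho)$-groups $G$.*

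The four regimes are as follows.

| Range of $\lambda_2$ | Order $\Psi$ of the worst spread |
|---|---|
| $\lambda_2\le\epsilon^2/m$ | $\epsilon^{1/2}/(m\lambda_2)^{1/2}$ |
| $\epsilon^2/m\le\lambda_2\le\epsilon^2$ | $\epsilon^{3/2}/(m\lambda_2)$ |
| $\epsilon^2\le\lambda_2\le1$ | $\epsilon/(m\lambda_2^{3/4})$ |
| $\lambda_2\ge1$ | $\epsilon/(m\lambda_2)$ |

**Remark 1.** The second line is the rate in (2), with $m$ in place of $p$. So for $\lambda_2\le\epsilon^2$, the equal correlation assumption and the sign condition can be dropped at the cost of a constant. For larger $\lambda_2$, the worst case exceeds that rate by a factor of order $\tau/\sqrt\epsilon$.

**Remark 2.** Suppose that Cnet splits $G$, meaning that a member has coefficient zero or two members have opposite signs. Then $|\hat\beta_k|\le\Delta_G$ on $G$, and so
$$\sum_{k\in G}|\hat\beta_k|\le60\,\epsilon\max(\sqrt\epsilon,\tau)\,\|\mathbf y\|/\lambda_2 .$$
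A group whose *total* weight exceeds this level is therefore selected in full, with a common sign. The level depends on neither $m$ nor $p$.

**Remark 3.** On an orthogonal design $P_c(\boldsymbol\beta)=2(p-1)\|\boldsymbol\beta\|^2$. The comparable Enet thus has ridge parameter $2(p-1)\lambda_2$, and its Zou–Hastie bound is of order $\sqrt\epsilon/(p\lambda_2)$. The Cnet spread is of smaller order whenever $m/p\gg\sqrt\epsilon\max(\sqrt\epsilon,\tau)$.

### 3.2 The grouping effect of AdaCnet

For general weights, let
$$W=\max_{k\ne l}\frac{|\omega_k-\omega_l|}{\sqrt{2(1-|\rho_{kl}|)}},\qquad M=\|\mathbf y\|+\frac{\lambda_1W}4 .$$
For Cnet, $M=\|\mathbf y\|$.

**Theorem 3.2.** *On every design, the estimator (1) satisfies*
$$\Delta_G\le60\,\frac{\epsilon\max(\sqrt\epsilon,\tau)}{m\lambda_2}\,M \tag{3}$$
*for every $(m,\rho)$-group $G$. Moreover, for every $i$,*
$$\sum_{j\ne i}\left\{\left(\frac{\hat\beta_i-\hat\beta_j}{1-\rho_{ij}}\right)^2+\left(\frac{\hat\beta_i+\hat\beta_j}{1+\rho_{ij}}\right)^2\right\}\le\left(\frac{7\tau M}{\lambda_2}\right)^2 . \tag{4}$$

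The left side of (4) has $2(p-1)$ terms, yet the bound contains no factor depending on $p$. In particular, Cnet always satisfies $|\hat\beta_i-\hat\beta_j|\le7(1-\rho_{ij})\|\mathbf y\|/\lambda_2$.

**Remark 4.** For the univariate least squares weights $\omega_j=|\mathbf x_j^t\mathbf y|^{-\gamma}$, the mean value theorem gives $W\le\gamma\|\mathbf y\|/\min_j|\mathbf x_j^t\mathbf y|^{\gamma+1}$. This plays the role of the adaptive term in the lemma of El Anbari and Mkhadri.

### 3.3 A fixed number of predictors

The designs that lower the power of $1-\rho$ have more and more predictors as $\rho\to1$. The next theorem shows that this is necessary.

**Theorem 3.3.** *On every design, the estimator (1) satisfies*
$$\sum_{i<j}\left\{\frac{|\hat\beta_i-\hat\beta_j|}{(1-\rho_{ij})^{3/2}}+\frac{|\hat\beta_i+\hat\beta_j|}{(1+\rho_{ij})^{3/2}}\right\}\le\frac{\sqrt2\,p^2M}{\lambda_2}. \tag{5}$$
*The factor $p^2$ is needed even for a single term. For all $p\ge2$, $\lambda_1\ge0$ and $\lambda_2>0$, there are data for which Cnet satisfies*
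$$|\hat\beta_1-\hat\beta_2|>\frac{p^2}{17\lambda_2}(1-\rho_{12})^{3/2}\|\mathbf y\| . \tag{6}$$

## 4 Least favourable designs

Let $\mathbf e_0,\mathbf e_1,\dots$ be centered orthonormal vectors.

**Design A: a nearly flat quadruple.** Let $p=m+2$. Define positive numbers $c,\alpha,\zeta$ by
$$c^2=1-\epsilon/2,\qquad4\zeta^2=\min(\epsilon,m\lambda_2/\epsilon),\qquad\alpha^2+\zeta^2=\epsilon/2 .$$
Take $\mathbf y=\mathbf e_3$ and
$$\mathbf x_{1},\mathbf x_2=c\,\mathbf e_0\pm\alpha\mathbf e_1+\zeta\mathbf e_3,\qquad\mathbf x_{3},\mathbf x_4=c\,\mathbf e_0\pm\alpha\mathbf e_2-\zeta\mathbf e_3,$$
with $\mathbf x_k=c\,\mathbf e_0+\sqrt{\epsilon/2}\,\mathbf e_k$ for $5\le k\le p$. This design attains the first two regimes.

**Design B: a ring.** Suppose $\sqrt\epsilon\le\tau$. Let $\nu=\tau/\sqrt2$, $p=\lceil4m\tau/\sqrt\epsilon\rceil$ and
$$\mathbf x_k=\sqrt{1-\nu^2}\,\mathbf e_0+\nu\cos(2\pi k/p)\,\mathbf e_1+\nu\sin(2\pi k/p)\,\mathbf e_2 .$$
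Take $G=\{1,\dots,m\}$ and $\mathbf y=(\mathbf x_1-\mathbf x_m)/\|\mathbf x_1-\mathbf x_m\|$. The group is a short stretch of a smoothly varying family, as with adjacent wavelengths of a spectrum. This design attains the last two regimes.

**Design C: nested groups.** Take $\mathbf y=\mathbf e_1$ and $\mathbf x_k=\cos\theta_k\,\mathbf e_0+\sin\theta_k\,\mathbf e_1$, where $\theta_k=\eta^{p+1-k}$ and $\eta\downarrow0$. This design gives (6).

## 5 Discussion

We have found the order of the worst spread of a Cnet group in terms of its size, its correlation and the tuning parameters. The factor $1/p$ in (2) reflects the size of the group. The power $3/2$ persists when $\lambda_2=O((1-\rho)^2)$ or when $p$ is bounded.

The upper bounds use the squared loss only in Lemma 6.1. For a differentiable convex loss $\ell(\mathbf X\boldsymbol\beta)$, the same proof gives (3), (4) and (5), with $\tau$ replaced by $1$ and $\|\mathbf y\|$ replaced by $\frac12\|\nabla\ell(\mathbf X\hat{\boldsymbol\beta})\|$. This covers logistic and Poisson regression.

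We have not optimized the numerical constants, and we do not claim that the dependence on $W$ is optimal. The worst spread when $p$ is prescribed together with $m$ and $\rho$ is not determined here.

## 6 Proofs

Let $S\subset\mathbb R^n$ be finite and let $f:S\to\mathbb R$. Sums over $\{a,b\}$ run over unordered pairs of distinct points. Write
$$d_{ab}=\|a-b\|,\qquad\sigma_{ab}=\frac{|f_a-f_b|}{d_{ab}},\qquad\mathcal E=\sum_{\{a,b\}}\sigma_{ab}^2,\qquad h_a=\sum_{b\ne a}\frac{f_a-f_b}{d_{ab}^2}.$$
We use the one-sided Lipschitz condition
$$(h_a-h_b)(f_a-f_b)\le K\,d_{ab}\,|f_a-f_b|\qquad\text{for all }a,b\in S. \tag{7}$$

**Lemma 6.1.** *Let $S=\{\pm\mathbf x_1,\dots,\pm\mathbf x_p\}$ and $f(\pm\mathbf x_j)=\pm\hat\beta_j$. Then (7) holds with $K=M/\lambda_2$, and*
$$P_c(\hat{\boldsymbol\beta})\le\frac{\|\mathbf y\|^2}{4\lambda_2},\qquad\sqrt{\mathcal E}\le2\tau^2K .$$

PROOF OF LEMMA 6.1. Put $P=P_c(\hat{\boldsymbol\beta})$ and $\mathbf r=\mathbf y-\mathbf X\hat{\boldsymbol\beta}$. Comparing with $\boldsymbol\beta=\mathbf0$ in (1) gives $\|\mathbf r\|\le\|\mathbf y\|$. The optimality conditions are
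$$\lambda_2\sum_{j\ne i}\left\{\frac{\hat\beta_i-\hat\beta_j}{1-\rho_{ij}}+\frac{\hat\beta_i+\hat\beta_j}{1+\rho_{ij}}\right\}=\mathbf x_i^t\mathbf r-\frac{\lambda_1}2\omega_is_i, \tag{8}$$
where $s_i$ is a subgradient of $|\cdot|$ at $\hat\beta_i$. Multiplying by $\hat\beta_i$ and summing over $i$ gives
$$\lambda_2P\le\mathbf r^t\mathbf X\hat{\boldsymbol\beta}=\mathbf y^t\mathbf X\hat{\boldsymbol\beta}-\|\mathbf X\hat{\boldsymbol\beta}\|^2\le\|\mathbf y\|^2/4 .$$

By Cauchy–Schwarz, the $(i,j)$ summand of $P$ is at least $2\max(\hat\beta_i^2,\hat\beta_j^2)$. Hence $P\ge(p-1)\|\hat{\boldsymbol\beta}\|^2$ and $\|\mathbf X\hat{\boldsymbol\beta}\|^2\le p\|\hat{\boldsymbol\beta}\|^2\le2P$. Therefore $\lambda_2P\le\|\mathbf r\|\sqrt{2P}$, and so $\sqrt P\le\sqrt2\,\|\mathbf y\|/\lambda_2$.

Since $\|\mathbf x_i\mp\mathbf x_j\|^2=2(1\mp\rho_{ij})$, we have $\mathcal E=P+\|\hat{\boldsymbol\beta}\|^2\le2P$. The term $\|\hat{\boldsymbol\beta}\|^2$ comes from the antipodal pairs. The two bounds on $P$ now give $\sqrt{\mathcal E}\le2\tau^2\|\mathbf y\|/\lambda_2\le2\tau^2K$. Also $\sigma_{ab}^2\le P/2$ for every pair, antipodal or not, so $\sigma_{ab}\le\|\mathbf y\|/\lambda_2$.

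Extend $\omega$ evenly and $s$ oddly to $S$. Then (8) reads
$$h_a=\frac{a^t\mathbf r}{2\lambda_2}+\frac{f_a}2-\frac{\lambda_1}{4\lambda_2}\omega_as_a .$$
Each of the first two terms is Lipschitz with constant $\|\mathbf y\|/(2\lambda_2)$. For the third, write
$$\omega_as_a-\omega_bs_b=\omega_a(s_a-s_b)+(\omega_a-\omega_b)s_b .$$
Since $(s_a-s_b)(f_a-f_b)\ge0$, $|s_b|\le1$ and $|\omega_a-\omega_b|\le Wd_{ab}$, condition (7) follows. ∎

The next lemma is the main estimate. Its starting identity (9) is a vector version of the partial fraction identity behind the sum rules for zeros of classical polynomials (Ahmed et al. 1979). Extracting a positive quantity from triples of points is in the spirit of Melnikov (1995). The parameter $\eta$ imitates the evaluation of a Stieltjes transform off the real axis, as in random matrix theory.

**Lemma 6.2.** *Let $S$ be any finite subset of $\mathbb R^n$ and assume (7). For $R>0$, put*
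$$B=\sqrt{\mathcal E}/R+\sqrt2\,KR .$$

*(i) For every $x\in S$, $\ \sum_{a\ne x}(f_a-f_x)^2/d_{ax}^4\le B^2$.*

*(ii) If $H\subset S$ has $m\ge2$ points and diameter at most $D\le R$, then $|f_x-f_{x'}|\le8.7\,D^2B/m$ for all $x,x'\in H$.*

PROOF OF LEMMA 6.2. In Steps 1 to 4 we fix $x\in S$ and translate so that $x=0$. Let $S'=S\setminus\{0\}$.

*Step 1: an identity.* For $\eta>0$, put
$$v_a=v_a^\eta=\frac1{\|a\|^2+\eta^2},\qquad\Omega_\eta=\eta^2\sum_{\{a,b\}}v_av_b\,\sigma_{ab}^2 .$$
Let $u=f-c$ for a constant $c$. Using $2a^tb=\|a\|^2+\|b\|^2-d_{ab}^2$, we get
$$\|u_ab-u_ba\|^2+\eta^2(u_a-u_b)^2=(u_a-u_b)\Big(\frac{u_a}{v_b}-\frac{u_b}{v_a}\Big)+u_au_b\,d_{ab}^2 . \tag{9}$$
Multiply by $v_av_b/d_{ab}^2$ and sum over pairs. This gives
$$\sum_{\{a,b\}}v_av_b\frac{\|u_ab-u_ba\|^2}{d_{ab}^2}+\Omega_\eta+\frac12\sum_av_a^2u_a^2=\sum_av_au_ah_a+\frac12\Big(\sum_av_au_a\Big)^2 . \tag{10}$$

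*Step 2: comparing $\eta=0$ with $\eta=R$.* Take $c=f_0$. In Steps 2 and 3, all displayed sums run over $S'$. Define
$$t_a=\frac{u_a}{\|a\|^2},\qquad e_{ab}=\frac{\|u_ab-u_ba\|^2}{\|a\|^2\|b\|^2d_{ab}^2},$$
$$\chi_a=\frac{R^2}{R^2+\|a\|^2},\qquad\chi_{ab}=1-(1-\chi_a)(1-\chi_b).$$
Step 1 also applies to the set $S'$ with $\eta=0$, where $h_a$ is replaced by $h_a-t_a$. Since $\sum t_a=-h_0$, it yields
$$\sum_{\{a,b\}}e_{ab}+\frac32\sum_at_a^2=\sum_at_a(h_a-h_0)-\frac12h_0^2 . \tag{11}$$

Now take $\eta=R$ in (10). As $u_0=0$, the origin contributes only to $\Omega_R$. On $S'$ we have $v_a^R=(1-\chi_a)/\|a\|^2$. With $T=\sum(1-\chi_a)t_a$, we obtain
$$\sum_{\{a,b\}}(1-\chi_{ab})e_{ab}+\Omega_R+\frac12\sum_a(1-\chi_a)^2t_a^2=\sum_a(1-\chi_a)t_a(h_a-h_0)+h_0T+\frac12T^2 .$$
Subtracting this from (11) gives
$$Y:=\sum_{\{a,b\}}\chi_{ab}e_{ab}+\sum_at_a^2\ \le\ \Omega_R+\sum_a\chi_at_a(h_a-h_0)-\frac12(h_0+T)^2 .$$
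By (7), $t_a(h_a-h_0)\le K\sigma_{a0}$. Also $\Omega_R\le\mathcal E/R^2$, because $v_a^R\le R^{-2}$. Cauchy–Schwarz then gives
$$Y\le\frac{\mathcal E}{R^2}+KZ,\qquad\text{where }Z=\Big(\sum_b\chi_b\Big)^{1/2}\Big(\sum_a\chi_a\sigma_{a0}^2\Big)^{1/2}. \tag{12}$$

*Step 3: bounding $Z$.* For distinct $a,b\in S'$,
$$u_a(b-a)=(u_ab-u_ba)-(u_a-u_b)a .$$
Taking norms and dividing by $\|a\|d_{ab}$ gives $\sigma_{a0}\le\|b\|\sqrt{e_{ab}}+\sigma_{ab}$. Since $\chi_b\|b\|^2\le R^2$ and $\chi_a\le\chi_{ab}$, it follows that
$$\sqrt{\chi_a\chi_b}\,\sigma_{a0}\le\sigma_{ab}+R\sqrt{\chi_{ab}e_{ab}} .$$
For $a=b$ we have $\chi_a\sigma_{a0}\le R|t_a|$. Minkowski's inequality over all ordered pairs $(a,b)$ gives
$$Z\le\sqrt2\,\big(\sqrt{\mathcal E}+R\sqrt Y\big).$$

Put $B_1=\sqrt{\mathcal E}/R$ and $B_2=\sqrt2KR$. Then (12) implies $Y-B_1^2\le B_2(B_1+\sqrt Y)$, and so $\sqrt Y\le B_1+B_2=B$. Consequently
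$$Y\le B^2,\qquad\frac{\mathcal E}{R^2}+KZ\le B_1^2+B_2(2B_1+B_2)=B^2 . \tag{13}$$
The first inequality proves (i).

*Step 4: $\Omega_\eta\le B^2$ for $0<\eta\le R$.* We already know this for $\eta=R$. For $\eta<R$, put $\pi_a=v_a^\eta-v_a^R>0$ for $a\in S$, and $\Pi=\sum_S\pi_a$.

Apply (10) at $\eta$ and at $R$, this time with $c=\Pi^{-1}\sum\pi_af_a$. With this choice the last terms of the two identities coincide. The first and third terms on the left are at least as large at $\eta$ as at $R$. Hence
$$\Omega_\eta-\Omega_R\le\sum_a\pi_a(f_a-c)h_a=\frac1\Pi\sum_{\{a,b\}}\pi_a\pi_b(f_a-f_b)(h_a-h_b).$$
By (7) and Cauchy–Schwarz, the right side is at most
$$K\Big(\frac1\Pi\sum_{\{a,b\}}\pi_a\pi_bd_{ab}^2\Big)^{1/2}\Big(\frac1\Pi\sum_{\{a,b\}}\pi_a\pi_b(f_a-f_b)^2\Big)^{1/2}.$$
The two brackets are weighted sums of squares about weighted means. They are therefore at most $\sum\pi_a\|a\|^2$ and $\sum\pi_a(f_a-f_0)^2$ respectively. The origin contributes nothing to these sums, and $\pi_a\|a\|^2\le\chi_a$ on $S'$. So $\Omega_\eta\le\Omega_R+KZ\le B^2$ by (13).

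*Step 5: proof of (ii).* Return to the original coordinates. For $x,a,b\in H$, put
$$U^x_{ab}=(f_a-f_x)(b-x)-(f_b-f_x)(a-x).$$
This vector vanishes if $x\in\{a,b\}$. Otherwise, in the notation of Step 2 with origin $x$, we have $\|U^x_{ab}\|^2/d_{ab}^2\le D^4e_{ab}$ and $\chi_{ab}\ge3/4$. Moreover $v_a^D\ge1/(2D^2)$ on $H$. Thus (13), and Step 4 with $\eta=D$, give
$$\sum_{\{a,b\}\subset H}\frac{\|U^x_{ab}\|^2}{d_{ab}^2}\le\frac43D^4B^2,\qquad\sum_{\{a,b\}\subset H}D^2\sigma_{ab}^2\le4D^4B^2 .$$

For $x,x'\in H$,
$$U^{x'}_{ab}-U^x_{ab}=(f_x-f_{x'})(b-a)+(f_a-f_b)(x-x').$$
Hence every pair $\{a,b\}\subset H$ satisfies
$$|f_x-f_{x'}|\le\frac{\|U^x_{ab}\|}{d_{ab}}+\frac{\|U^{x'}_{ab}\|}{d_{ab}}+D\sigma_{ab}.$$
There are $\binom m2\ge m^2/4$ such pairs. Minkowski's inequality gives
$$\frac m2|f_x-f_{x'}|\le\Big(\frac4{\sqrt3}+2\Big)D^2B ,$$
which implies (ii). ∎

PROOF OF THEOREM 3.2. Take $S$, $f$ and $K$ as in Lemma 6.1, so that $B\le K(2\tau^2/R+\sqrt2R)$.

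The set $H=\{\mathbf x_k:k\in G\}$ has diameter at most $D=\sqrt{2\epsilon}$. Choose $R=\sqrt2\max(\sqrt\epsilon,\tau)\ge D$. Then $B\le(2+\sqrt2)K\max(\sqrt\epsilon,\tau)$. Lemma 6.2(ii) gives (3), because $17.4\,(2+\sqrt2)<60$.

For (4), choose $R=\tau$, so that $B\le3.5\,K\tau$. By Lemma 6.2(i) with $x=\mathbf x_i$, the left side of (4) is at most $4B^2$. ∎

PROOF OF THEOREM 3.1. *Upper bound.* Let $\bar\beta$ be the mean coefficient on $G$. Then
$$\frac m2\Delta_G^2\le m\sum_{k\in G}(\hat\beta_k-\bar\beta)^2=\sum_{\{k,l\}\subset G}(\hat\beta_k-\hat\beta_l)^2\le\epsilon P_c(\hat{\boldsymbol\beta})\le\frac{\epsilon\|\mathbf y\|^2}{4\lambda_2}.$$
Together with (3), this gives $\Delta_G\le60\Psi\|\mathbf y\|$.

*Reduction of the lower bound to $\lambda_1=0$.* For $t>0$ we have $\hat{\boldsymbol\beta}(t\mathbf y;\lambda_1)=t\,\hat{\boldsymbol\beta}(\mathbf y;\lambda_1/t)$. By strong convexity, the minimizer is continuous in $\lambda_1$. Letting $t\to\infty$, it suffices to treat $\lambda_1=0$, where
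$$\hat{\boldsymbol\beta}=(\mathbf X^t\mathbf X+\lambda_2\mathbf Q)^{-1}\mathbf X^t\mathbf y .$$

*The case $\tau\le\sqrt\epsilon$.* Use Design A. For $k\ne l$, the number $1-\rho_{kl}$ equals $2\alpha^2$, $\epsilon/2+\zeta^2$ or $\epsilon/2$, all of which lie in $[\epsilon/2,\epsilon]$. So any set $G$ of $m$ indices containing $1$ and $3$ is an $(m,\rho)$-group.

Let $\mathbf v=\frac12(1,1,-1,-1,0,\dots,0)^t$. Then $\mathbf X^t\mathbf y=2\zeta\mathbf v$ and $\mathbf X^t\mathbf X\mathbf v=4\zeta^2\mathbf v$. The symmetry of the correlations gives $\mathbf Q\mathbf v=q\mathbf v$, with $q=Q_{11}+Q_{12}-2Q_{13}$. Every denominator in $P_c$ is at least $\epsilon/2$, so
$$q=P_c(\mathbf v)\le4(p-1)/\epsilon\le6m/\epsilon .$$
Therefore
$$\hat\beta_1-\hat\beta_3=\frac{2\zeta}{4\zeta^2+\lambda_2q}\ge\frac{2\zeta\epsilon}{7m\lambda_2}=\frac\Psi7 .$$

*The case $\tau\ge\sqrt\epsilon$.* Use Design B. Here $4m\le p\le5m\tau/\sqrt\epsilon$, and all correlations are nonnegative. Distances within $G$ are at most $2\pi\nu m/p\le\sqrt{2\epsilon}$, so $G$ is an $(m,\rho)$-group. Also
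$$\|\mathbf x_1-\mathbf x_m\|=2\nu\sin\frac{\pi(m-1)}p\ge\frac{2\nu m}p .$$

The vector $\mathbf v=\mathbf X^t\mathbf y$ is a sinusoid of frequency one. It satisfies $\|\mathbf v\|^2=p\nu^2/2$ and $\mathbf X^t\mathbf X\mathbf v=(p\nu^2/2)\mathbf v$. Since $\mathbf Q$ is symmetric and circulant, $\mathbf Q\mathbf v=q\mathbf v$ for some $q$. From $(v_k-v_l)^2\le2(1-\rho_{kl})$ and $1+\rho_{kl}\ge1$ we get $P_c(\mathbf v)\le p^2+2p\|\mathbf v\|^2$. As $\nu^2\le1/2$, this gives $q\le3p/\nu^2$. Using $\nu^4\le\lambda_2$, we conclude that
$$\hat\beta_1-\hat\beta_m=\frac{\|\mathbf x_1-\mathbf x_m\|}{p\nu^2/2+\lambda_2q}\ge\frac{\nu^3m}{2p^2\lambda_2}\ge\frac{\epsilon\tau}{100\sqrt2\,m\lambda_2}\ge\frac\Psi{150}.\qquad∎$$

PROOF OF THEOREM 3.3. *Upper bound.* Take $S$, $f$ and $K$ as in Lemma 6.1. Order $S$ so that $f$ is nonincreasing, breaking ties so that $h$ is nondecreasing. By (7), $h_a-h_b\le Kd_{ab}$ whenever $a<b$. Hence
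$$\sum_{a<b}\frac{h_a-h_b}{d_{ab}}\le K\binom{2p}2\le2Kp^2 . \tag{14}$$

With $J_{ab}=(f_a-f_b)/d_{ab}^2$, we have $h_a-h_b=2J_{ab}+\sum_{c\ne a,b}(J_{ac}-J_{bc})$. So the left side of (14) equals $2\sum_{a<b}|f_a-f_b|/d_{ab}^3$ plus, for each triple $a<b<c$, the quantity
$$\frac{J_{ac}-J_{bc}}{d_{ab}}+\frac{J_{ac}-J_{ab}}{d_{bc}}+\frac{J_{ab}+J_{bc}}{d_{ac}} .$$
Substituting $f_a-f_c=(f_a-f_b)+(f_b-f_c)$, this quantity factors as
$$\frac{d_{ab}+d_{bc}-d_{ac}}{d_{ab}\,d_{bc}\,d_{ac}^2}\Big[(d_{ab}+d_{ac})\sigma_{ab}+(d_{bc}+d_{ac})\sigma_{bc}\Big].$$
It is nonnegative by the triangle inequality. Thus $\sum_{a<b}|f_a-f_b|/d_{ab}^3\le Kp^2$. Each fraction in (5) occurs twice in this sum, with the factor $2^{-3/2}$. This proves (5).

*Lower bound.* Since (6) is strict, the reduction above lets us assume $\lambda_1=0$. Use Design C with $p$ and $\lambda_2$ fixed, and let $\eta\to0$. Since $\mathbf Q\succeq\mathbf I$ and $\mathbf X^t\mathbf y\to\mathbf0$, we have $\hat{\boldsymbol\beta}\to\mathbf0$ and $\mathbf r\to\mathbf e_1$.

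By (5), along a subsequence the finite limits
$$g_k=\lim\frac{\hat\beta_k-\hat\beta_1}{\theta_k^3},\qquad2\le k\le p,$$
exist. Since $\theta_l=o(\theta_k)$ for $l<k$, we also have $(\hat\beta_k-\hat\beta_l)/\theta_k^3\to g_k$ for every $l<k$.

Subtract equation (8) for the index $1$ from equation (8) for the index $k$, and divide by $\lambda_2\theta_k$. The right side tends to $1/\lambda_2$. On the left, the fractions with denominators $1+\rho_{kl}$ and $1+\rho_{1l}$ contribute $O(\theta_k^2+\|\hat{\boldsymbol\beta}\|)=o(1)$.

For the other fractions, put $\varphi(\theta)=1/(1-\cos\theta)$. Then $\varphi(\theta)\sim2\theta^{-2}$ and $\varphi'(\theta)\sim-4\theta^{-3}$ as $\theta\downarrow0$. In the limit, the pair $\{1,k\}$ contributes $4g_k$, and each $l$ with $1<l<k$ contributes $2g_k$. Each $l>k$ contributes
$$\lim\frac{(\hat\beta_k-\hat\beta_1)\varphi(\theta_l-\theta_k)-(\hat\beta_l-\hat\beta_1)\big[\varphi(\theta_l-\theta_k)-\varphi(\theta_l-\theta_1)\big]}{\theta_k}=-4g_l .$$
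Hence
$$2kg_k-4\sum_{l>k}g_l=\frac1{\lambda_2},\qquad2\le k\le p .$$

The numbers $b_k=2\lambda_2kg_k$ therefore satisfy $b_p=1$ and $b_{k-1}=(1+2/k)b_k$ for $3\le k\le p$. This gives $b_2=(p+1)(p+2)/12$. Since $1-\rho_{12}\sim\theta_2^2/2$,
$$\frac{\hat\beta_2-\hat\beta_1}{(1-\rho_{12})^{3/2}}\longrightarrow2^{3/2}g_2=\frac{(p+1)(p+2)}{12\sqrt2\,\lambda_2}>\frac{p^2}{17\lambda_2}.$$
This proves (6). ∎
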